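# Can tight bounds on branch lengths save maximum likelihood from SIN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under 'no common mechanism' (NCM), maximum likelihood (ML) fits separate branch lengths to every site. Steel showed that, for the symmetric $r$-state model, this method remains statistically inconsistent when the fitted lengths are confined to a sufficiently wide interval. We ask how narrow the interval can be. Suppose the sites evolve i.i.d. on a binary tree whose branches all have length $t$. If $t$ exceeds the threshold for ancestral state reconstruction, then every sufficiently narrow interval of positive width around $t$ makes ML inconsistent on almost all large trees. The size of the smallest bad tree then lies between two powers of the reciprocal of the width. If instead $t$ is sufficiently small, an interval of fixed width lets ML recover every tree from such data. Intermediate values of $t$ remain open.

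## 1. Introduction

A tree reconstruction method suffers from statistical inconsistency (SIN) if it can fail to converge on the true tree as sites accumulate. ML under the NCM version of the symmetric $r$-state model $N_r$ is such a method. It selects the same trees as maximum parsimony (Tuffley and Steel 1997), and parsimony can be misled by unequal branch lengths (Felsenstein 1978).

Steel (2011, Section 5.1) asked whether the problem disappears if all branch lengths must lie in $[\epsilon,-\log\epsilon]$. This restriction keeps the site pattern distributions of different trees apart, so that they no longer 'kiss'. He proved that ML is still inconsistent when $\epsilon$ is small. His proof makes the interval so wide that ML is close to parsimony, and then uses data from the Felsenstein Zone.

We consider the opposite extreme. If the interval is a single point, ML has no nuisance parameters and is consistent. We show that this consistency can be destroyed by an arbitrarily small positive width. The model is correctly specified, the data have a common mechanism, and all true branch lengths are equal. The construction works for every $r$, provided the common length exceeds the reconstruction threshold. We also prove that some condition on the length is needed, and that the trees must be large.

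Section 2 discusses earlier work and Section 3 gives definitions. Section 4 states the theorem and describes the example behind it. Proofs are in the Appendix.

## 2. Some reasons for and against expecting bounds to help

Fitting a new parameter to each observation is a classical source of inconsistency (Neyman and Scott 1948). In phylogenetics the problem persists when branch lengths are shared within loci of any fixed length (Roch, Nute and Warnow 2019). Parsimony can also be misled on larger trees without unequal rates (Hendy and Penny 1989). None of these results confines the fitted lengths to a narrow range.

On the other side, an upper bound on branch lengths already breaks the equivalence between ML and parsimony (Fischer and Thatte 2010). With a narrow interval, every fitted parameter is necessarily close to its true value. For a fixed number of taxa, continuity then shows that a narrow enough interval gives consistency. The question is whether one width can serve for trees of every size. We know of no earlier answer in either direction.

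The reconstruction threshold is known to influence how much data is needed under a common mechanism (Mossel 2004; Roch and Sly 2017). There, long branches slow the convergence of ML. Here they can prevent it.

## 3. ML estimation under bounded NCM

### 3.1 The model and the method

Trees are unrooted and binary, with $n\ge4$ labelled leaves, unless stated otherwise. In the $N_r$ model ($r\geq 2$), the state at any one vertex is uniform on $r$ states. A branch of length $t$ copies the state with probability
$$\theta=\exp\left(-\frac{rt}{r-1}\right),$$
and otherwise draws a new uniform state. We call $\theta$ the *parameter* of the branch. The case $r=4$ is the Jukes–Cantor model.

Fix $0<f\le t\le g<\infty$ and let $w=g-f$. Lengths in $[f,g]$ correspond to parameters in an interval $I=[\theta_-,\theta_+]$ containing $\theta$. Let $p_{T,\vartheta}(u)$ be the probability of the site pattern $u$ on a tree $T$ with edge parameters $\vartheta$. We write $p_T$ when all parameters equal $\theta$. The score of a pattern is
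$$S_T(u)=\max_{\vartheta\in I^{E(T)}}\log p_{T,\vartheta}(u).$$
Given patterns $u_1,\dots,u_k$, the method $\mathrm{ML}[f,g]$ returns a tree maximizing $\sum_iS_T(u_i)$.

*Equal-length data* on $T$ are i.i.d. samples from $p_T$. *Bounded NCM data* on $T$ are independent sites, each with its own branch lengths in $[f,g]$. The first is a special case of the second. We say that $\mathrm{ML}[f,g]$ is *misled on $T$* if, for equal-length data on $T$, the probability that it returns $T$ tends to $0$ as $k\to\infty$.

### 3.2 The reconstruction threshold

Let $B_h$ be the complete rooted binary tree of height $h$, with all branch lengths $t$. Let $\tau_h$ be the total variation distance between the law of its leaf pattern given a particular root state and the unconditional law. Put
$$t_r=\sup\{t:\ \tau_h\not\to0 \text{ as } h\to\infty\}.$$
If $2\theta^2>1$ then $\tau_h\not\to0$ (Kesten and Stigum 1966; see Mossel and Peres 2003). Hence
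$$t>t_r\quad\Longrightarrow\quad 2\theta^2<1\ \text{ and }\ \tau_h\to0. \tag{1}$$
Our proofs use nothing else about $t_r$.

For orientation, $t_2=\frac14\log2\approx0.173$ (Bleher, Ruiz and Zagrebnov 1995). For the Jukes–Cantor model, $t_4<0.34$ (Mossel and Peres 2003), and a recent preprint (OpenAI 2026) gives $t_4=\frac38\log 2\approx0.260$.

## 4. SIN under narrow bounds

### 4.1 Which bounds lead to SIN?

**Theorem 1.** *Fix $r\ge2$ and $t>0$. Let $0<f\le t\le g<\infty$ and $w=g-f$.*

**i. [Inconsistency for narrow bounds]** *Suppose $t>t_r$. There are $w_0,C>0$, depending only on $r$ and $t$, with the following property. Whenever $0<w\le w_0$, there is a rooted binary tree $G$ with at most $w^{-C}$ leaves such that $\mathrm{ML}[f,g]$ is misled on every tree having a pendant subtree of shape $G$. In particular, the proportion of $n$-leaf trees on which it is misled tends to $1$ as $n\to\infty$.*

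**ii. [Inconsistency for bounds of any width]** *Suppose*
$$g>f>\frac{r-1}{r}\log\left(1+\frac{r}{2\sqrt{r-1}}\right).$$
*Then the conclusions of part (i) hold, apart from the bound on the size of $G$.*

**iii. [Consistency for shrinking bounds]** *For every $t$ there is $C'=C'(r,t)$ such that, if $w\le n^{-C'}$, then $\mathrm{ML}[f,g]$ is consistent for bounded NCM data on every $n$-leaf tree.*

**iv. [Consistency for short branches]** *There is $t_0=t_0(r)>0$ such that each $t<t_0$ has a $w_1=w_1(r,t)>0$ with the following property. If $w\le w_1$, then $\mathrm{ML}[f,g]$ is consistent for equal-length data on every tree, of any size.*

For $t>t_r$, parts (i) and (iii) show that the least number of taxa at which SIN occurs is $w^{-\Theta(1)}$ as $w\to0$. For the Jukes–Cantor model, part (ii) covers every interval of positive width with $f\ge0.58$.

### 4.2 An example: two leaves that attract

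Take a path $v_1,\dots,v_{2b}$, rooted at $v_{2b}$. Attach a leaf $x$ to $v_1$ and a leaf $y$ to $v_b$. Attach a copy of $B_h$, by an edge, to every $v_i$ with $i\ne b$. This is the tree $G$. Its competitor is obtained by exchanging $y$ with the copy of $B_h$ at $v_a$, for a suitable $a<b$.

Suppose for the moment that the copies of $B_h$ contribute the same score wherever they are attached. Only $x$ and $y$ then matter. If a candidate tree places them $j$ edges apart, ML shortens the path between them at sites where they agree and lengthens it elsewhere. For large $b$ their true states are nearly independent, so the expected contribution is close to
$$\Phi(j)=\frac1r\log\left(1+(r-1)\theta_+^j\right)+\frac{r-1}{r}\log\left(1-\theta_-^j\right). \tag{2}$$
The gain from overfitting is of order $\theta_+^j-\theta_-^j$, while the penalty for the false correlation is of order $\theta_+^{2j}$. So $\Phi(j)>0$ for some $j$, although $\Phi(j)\to0$ as $j\to\infty$. ML therefore prefers to move $y$ towards $x$.

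The difficulty is to justify ignoring the copies of $B_h$. Beyond the threshold their leaves say almost nothing about their roots, but ML adjusts exponentially many branch lengths after seeing those leaves. When $\theta>1/2$, small adjustments made in a common direction can be amplified by a factor $2\theta$ per generation. They might therefore manufacture a strong signal at the root.

We show that the maximizing adjustments do not do this. The fit inside each subtree is pushed around by nearly Gaussian signals from its neighbours. These smooth its response to the rest of the tree, and the relevant factor per generation becomes $2\theta^2<1$. The idea that random fields smooth a discontinuous response comes from statistical physics (Imry and Ma 1975; Aizenman and Wehr 1990), although we use no result from that theory.

## 5. Concluding comments

Steel's inconsistency result needs neither wide bounds nor unequal branch lengths. Beyond the reconstruction threshold, any sufficiently small positive width produces it on almost all large trees. The failure belongs to the method. On the same data ordinary ML is consistent (Chang 1996), and for $r=4$ so is the method of linear invariants in Steel's Theorem 1(ii).

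Our trees are very large, and we make no claim about the size of the effect in real alignments. We have not settled the range $t_0\le t\le t_r$, extended part (iv) to bounded NCM data, or matched the exponents in parts (i) and (iii).

## 6. Appendix: Technical details

Put $\delta=\theta_+-\theta_-\le2w$. The letters $c,C$ denote positive constants that depend only on $r$ and $t$, and may change from line to line.

### 6.1 Lemmas for long branches

In this subsection $\theta_+\le3/4$. Let $V=\{x\in\mathbb R^r:\sum_i x(i)=0\}$, with inner product $\langle x,y\rangle=\frac1r\sum_ix(i)y(i)$ and norm $|\cdot|$. Let $\mathcal S=\{x\in V:x(i)\ge-1\text{ for all }i\}$. On $\mathcal S$ we have $|x|\le\sqrt r$ and $\langle x,y\rangle\ge-1$.

For $x\in\mathcal S$ and $y\in\frac34\mathcal S$, define $x*y\in\mathcal S$ coordinatewise by
$$1+x*y=\frac{(1+x)(1+y)}{1+\langle x,y\rangle}.$$
The denominator is at least $1/4$, so
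$$|x*y-x-y|\le C|x||y|. \tag{3}$$

Fix a pattern $u$ on a rooted tree. For edge parameters $\vartheta$, write
$$\mathbb P_\vartheta(u\mid\text{root state }i)=Z\,(1+m(i)),\qquad Z=\mathbb P_\vartheta(u).$$
We call $m\in\mathcal S$ the *message*. Passing it up an edge $e$ multiplies it by $\vartheta_e$.

We say that $\vartheta$ *fits the field* $H\in\mathcal S$ if it maximizes $Z(1+\langle H,m\rangle)$ over edge parameters in $I$. Let $M(H)$ be the set of messages of such fits. If parameters maximize the likelihood of a pattern on a larger tree, their restriction to any pendant subtree fits some field.

Suppose that $\vartheta$ fits $H$. Let $m_1,m_2$ be the messages at the children of the root, and $\vartheta_1,\vartheta_2$ the parameters of the edges above them. Then
$$m=(\vartheta_1m_1)*(\vartheta_2m_2),\qquad m_1\in M(H_1),\quad\text{where } H_1=\vartheta_1\,(H*\vartheta_2m_2), \tag{4}$$
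and symmetrically for $m_2$. The second assertion holds because the objective factors as
$$Z_2(1+\langle H,\vartheta_2m_2\rangle)\cdot Z_1(1+\langle H_1,m_1\rangle).$$

For a random pattern on $B_h$, generated with all parameters $\theta$, put
$$U_h=\sup\{|m|:\ m\in M(H),\ H\in\mathcal S\}.$$
The first lemma is the standard uniqueness calculation for the Potts model on a tree.

**Lemma 6.1.** *Under the hypothesis of Theorem 1(ii), $U_h\to0$ uniformly over patterns.*

*Proof.* The hypothesis says that $\beta:=r\theta_+/(1-\theta_+)<2\sqrt{r-1}$. In particular $\theta_+<1/2$.

A likelihood vector with minimum $1$ and maximum $R$ has mean at least $1+(R-1)/r$. After it passes up an edge, its ratio of maximum to minimum is therefore at most $1+\beta(R-1)/(\beta+r+R-1)$.

Let $y_h$ be the largest possible ratio at the top of an edge above $B_h$. Then $1\le y_h\le1+\beta$, and the ratio at the root of $B_{h+1}$ is at most $y_h^2$. Hence
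$$y_{h+1}-1\le(y_h-1)\,\frac{\beta+\beta y_h}{\beta+r-1+y_h^2}.$$
Since $\beta y<r-1+y^2$ for all $y$, the fraction is bounded away from $1$ on $[1,1+\beta]$. Thus $y_h\to1$. ∎

**Lemma 6.2.** *If $t>t_r$, there is $\delta_0>0$ such that $\mathbb EU_h\le Ce^{-ch}$ for all $h$ and all intervals $I\ni\theta$ of length $\delta\le\delta_0$.*

*Proof.* Let $\mu$ be the message of the lexicographically first fit to the field $0$. Define
$$s_h=(\mathbb E|\mu|^2)^{1/2},\qquad D(\rho)=\sup\{|m-\mu|:\ m\in M(H),\ |H|\le\rho\},$$
$$W^\alpha=\sup\{|m|-\alpha|H|:\ m\in M(H),\ H\in\mathcal S\}.$$
Thus $D$ measures how far a field can move the fitted message, and $|\mu|\le W^\alpha\le\sqrt r$. Subscripts $1,2$ will refer to the two subtrees of the root.

Permuting the states leaves $Z$ unchanged, so the law of $\mu$ is invariant under permutations of coordinates. Hence $\mu$ is centred, and its covariance is a multiple of the identity on $V$.

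We use two facts about the data. Both follow by conditioning on ancestral states.

- The joint law of the patterns on two sibling subtrees is at most $r$ times the product of their laws.
- The joint law of the patterns on the $2^L$ copies of $B_h$ in $B_{h+L}$ is within total variation distance $2^L\tau_h$ of the product law.

*Step 1: A bound for every pattern.* Let $\lambda=(1+2\theta^2)/2$, so that $2\theta^2<\lambda<1$ by (1). Let $\alpha_0$ be a small constant, suppose $\delta\le\alpha_0$ and $0<\alpha\le\alpha_0$, and write $W=W^\alpha$.

By (3) and (4), $|H_1|\le\theta_+|H|+C|m_2|$. Also $|m_1|\le W_1+\alpha|H_1|$. Combining these with the symmetric inequalities gives
$$|m_i|\le W_i+C\alpha(W_1+W_2)+\alpha(\theta_++C\alpha)|H|.$$
Since $W_i$ and $|H|$ are bounded, it follows that
$$|m_1||m_2|\le W_1W_2+C\alpha(W_1+W_2)+C\alpha^2|H|.$$
We also have $|m|\le\theta_+(|m_1|+|m_2|)+C|m_1||m_2|$. For small enough $\alpha_0$ we conclude that
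$$|m_i|+|H_i|\le0.9|H|+C(W_1+W_2), \tag{5}$$
$$|m|\le\lambda\alpha|H|+\widetilde W,\qquad \widetilde W:=1.01\,\theta(W_1+W_2)+CW_1W_2. \tag{6}$$
In particular,
$$W^\alpha\le W^{\lambda\alpha}\le\widetilde W\le C(W_1^\alpha+W_2^\alpha). \tag{7}$$
By (6), fields with $(1-\lambda)\alpha|H|>\widetilde W$ do not contribute to $W$. Therefore
$$W\le|\mu|+D\left(\frac{\widetilde W}{(1-\lambda)\alpha}\right). \tag{8}$$
From now on $W$ means $W^{\alpha_0}$.

*Step 2: Fourth moments.* Put $K_h=\mathbb EW^4/s_h^4$, with $W$ taken at height $h$. Suppose that at this height $\mathbb EW\le2s_h$ and $\|W\|_4$ is smaller than a suitable constant. Suppose also that $s_{h+1}\ge0.99\sqrt2\,\theta s_h>0$.

Since $\|W_1W_2\|_4\le C\|W\|_4^2$, we have $\|\widetilde W\|_4\le1.02\,\theta\|W_1+W_2\|_4$. Expanding and applying Hölder's inequality gives
$$\mathbb E(W_1+W_2)^4\le2\,\mathbb EW^4+14r\,(\mathbb EW^4)^{2/3}(\mathbb EW)^{4/3}.$$
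So, for a constant $C_0$,
$$K_{h+1}\le0.57K_h+CK_h^{2/3}\le0.7K_h+C_0. \tag{9}$$
Set $K=4C_0$.

Let $\Lambda$ be a large number, to be fixed in Step 5. Put $\chi=\Lambda^{-5/2}$ and assume $\delta\le\Lambda^{-10}$. Call a height $h$ *good* if
$$0<s_h\le\Lambda^{-10},\qquad\tau_h\le\Lambda^{-10},\qquad\mathbb EW\le2s_h,\qquad K_h\le K,$$
and
$$\mathbb ED(\rho)\le\chi\rho\quad\text{for all }\rho\in[s_h,\Lambda s_h]. \tag{10}$$
We will show that all large heights are good.

*Step 3: One generation.* Let $h$ be good and write $s=s_h$. In $B_{h+1}$, put $\xi=\mu-\theta(\mu_1+\mu_2)$. We always have $|\xi|\le C(W_1+W_2)$.

If $W_1+W_2\le c\Lambda s$, then (5) with $H=0$ bounds the children's messages and fields by $\Lambda s$. In that case (3) and (4) give
$$|\xi|\le D_1(\Lambda s)+D_2(\Lambda s)+C\Lambda^{-8}s.$$
The complementary event contributes at most $C\Lambda^{-3}s$ to $\mathbb E|\xi|$, by the fourth moment bound. So $\mathbb E|\xi|\le C\Lambda^{-3/2}s$, and
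$$\mathbb E|\xi|^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E|\xi|^4)^{1/3}\le C\Lambda^{-1}s^2.$$
The pair $(\mu_1,\mu_2)$ can be coupled to an independent pair with $L^2$ error at most $C\tau_h^{1/4}s$.

Let $\operatorname{dist}$ denote the $L^2$ Wasserstein distance, and let $\nu_h$ be the law of $\mu/s_h$ at height $h$. Let $\mathcal T\nu$ be the law of $(X+X')/\sqrt2$, where $X,X'$ are independent with law $\nu$. We have shown that
$$\left|\frac{s_{h+1}}{s_h}-\sqrt2\,\theta\right|\le C\Lambda^{-1/2},\qquad\operatorname{dist}(\nu_{h+1},\mathcal T\nu_h)\le C\Lambda^{-1/2}. \tag{11}$$
For large $\Lambda$, it follows that $0.99\sqrt2\,\theta\le s_{h+1}/s_h\le\sqrt\lambda$.

*Step 4: Smoothing over $L$ generations.* Let $\Gamma$ be the centred isotropic Gaussian vector in $V$ with $\mathbb E|\Gamma|^2=1$. We claim that there is a constant $L$ such that the following holds for all large $\Lambda$.

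> If the heights $j,\dots,j+L-1$ are good and $\operatorname{dist}(\nu_j,\Gamma)\le\theta^{4L}$, then (10) holds at height $j+L$.

In this step $C$ does not depend on $L$, whereas $C_L$ and $O_L$ may. Write $s=s_j$, take $\rho\in[s_{j+L},\Lambda s_{j+L}]$, and put $\eta=\theta^L\rho$. By (11),
$$\theta^Ls\le\rho\le\Lambda s,\qquad\eta\ge\theta^{2L}s.$$
Index the $2^L$ copies of $B_j$ in $B_{j+L}$ by their roots $v$, and write $D_v=D_v(\Lambda s)$.

*(a) Linearization.* Consider any fit on $B_{j+L}$ to a field $H$ with $|H|\le\rho$. By (5) and (7), all messages in the top $L$ generations, and all fields there below the root, have norm at most $0.9\rho+C_L\sum_vW_v$. Let $\mathcal G$ be the event that $C_L\sum_vW_v\le0.1\Lambda s$. The fourth moment bound gives
$$\mathbb E[D(\rho);\mathcal G^c]=O_L(\Lambda^{-3}\rho). \tag{12}$$
On $\mathcal G$ all these vectors have norm at most $\Lambda s$. Iterating (3) and (4) then gives
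$$m=\theta^L\sum_vm_v+O_L(\Lambda^{-8}s),\qquad H_v=\theta^LH+\sum_{v'\ne v}\theta^{d(v,v')}m_{v'}+O_L(\Lambda^{-8}s), \tag{13}$$
where $d$ is graph distance. Define
$$X_v=\sum_{v'\ne v}\theta^{d(v,v')}\mu_{v'},\qquad A_v=\Big\{\sum_{v'\ne v}D_{v'}>\eta/2\Big\}.$$
For large $\Lambda$, (13) shows that $|H_v-X_v|\le2\eta$ on $\mathcal G\setminus A_v$.

*(b) Convexity.* On the subtree at $v$, put $z=Z/\max_\vartheta Z$. For $y\in V$ define
$$F_v(y)=\sup_\vartheta\, z\,(1+\langle y,m\rangle)-1-\langle y,\mu_v\rangle,$$
where $\vartheta$ ranges over fits to fields of norm at most $\Lambda s$. This function is convex. If $\vartheta$ fits such a field $y$, then $zm-\mu_v$ is a subgradient of $F_v$ at $y$.

For such a fit, $z(1+\langle y,m\rangle)\ge1+\langle y,\mu_v\rangle$. Since $|y|\le\Lambda^{-9}$, this gives $1-z\le2|y||m-\mu_v|$. Hence
$$|zm-m|\le2\sqrt r\,|y|\,|m-\mu_v|\le|m-\mu_v|. \tag{14}$$
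So $F_v$ has Lipschitz constant at most $2D_v(\min(R,\Lambda s))$ on the ball of radius $R$ about $0$. By (10), the mean $\overline F=\mathbb EF_v$ satisfies
$$\operatorname{Lip}\big(\overline F;\{|y|\le R\}\big)\le2\chi(R+s)\quad\text{for every }R. \tag{15}$$

Let $e_1,\dots,e_{r-1}$ be orthogonal vectors in $V$, each of length $4\sqrt{r-1}\,\eta$. Put
$$\Delta_v=\sum_i\big[F_v(X_v+e_i)+F_v(X_v-e_i)-2F_v(X_v)\big].$$
Any two subgradients of $F_v$ at points within $2\eta$ of $X_v$ differ by at most $\Delta_v/\eta$. To see this, subtract a supporting affine function at $X_v$. The remainder lies between $0$ and $\Delta_v$ on the convex hull of the points $X_v\pm e_i$, which contains the ball of radius $4\eta$ about $X_v$. Its subgradients on the ball of radius $2\eta$ therefore have norm at most $\Delta_v/(2\eta)$.

Now compare the fit to $H$ with the distinguished fit to $0$. Part (a) applies to both. On $\mathcal G$, the error in (14) is $O(\Lambda^{-8}s)$. So (13) gives
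$$D(\rho)\mathbf 1_{\mathcal G}\le\theta^L\sum_v\left(\frac{\Delta_v}{\eta}+2D_v\mathbf 1_{A_v}\right)+O_L(\Lambda^{-8}s). \tag{16}$$

*(c) Averaging.* The left side of (16) is at most $2\Lambda s$. Replacing the joint law of the subtree patterns by the product law therefore changes its expectation by $O_L(\Lambda^{-9}s)$.

Under the product law, $X_v$ and $A_v$ are independent of the subtree at $v$. Markov's inequality and (10) give
$$\mathbb E[D_v\mathbf 1_{A_v}]\le2^{L+1}(\chi\Lambda s)^2/\eta=O_L(\Lambda^{-3}s). \tag{17}$$
By the same independence, we may replace $F_v$ by $\overline F$ when computing $\mathbb E\Delta_v$.

Let
$$\sigma^2=\mathbb E|X_v|^2=s^2\sum_{i=1}^L2^{i-1}\theta^{4i},$$
so that $\theta^2s\le\sigma\le s$. Couple each $\mu_{v'}$ optimally and independently to a Gaussian vector. The coupling errors are centred, so this couples $X_v$ to $\sigma\Gamma$ with $L^2$ error at most $\theta^{4L}s$. By (15), replacing $X_v$ by $\sigma\Gamma$ changes $\mathbb E\Delta_v$ by at most
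$$C\chi(s+\eta)\theta^{4L}s\le C\chi\eta^2.$$

It remains to bound the second differences at $0$ of the function $y\mapsto\mathbb E\overline F(y+\sigma\Gamma)$. If $\eta>s$, they are at most $C\chi\eta^2$ directly from (15). If $\eta\le s$, we use Gaussian integration by parts. The second derivative in a unit direction $e$ equals
$$\frac{r-1}{\sigma}\,\mathbb E\big[\langle\Gamma,e\rangle\,\partial_e\overline F(y+\sigma\Gamma)\big].$$
By (15), this is at most $C\chi$ for $|y|\le4\sqrt{r-1}\,s$. In both cases, then, $\mathbb E\Delta_v\le C\chi\eta^2$.

Combining this with (12), (16) and (17), we obtain under the true law
$$\mathbb ED(\rho)\le\chi\rho\left[C(2\theta^2)^L+O_L(\Lambda^{-1/2})\right].$$
Choose $L$ with $C(2\theta^2)^L\le1/2$. This proves the claim.

*Step 5: Induction.* There is an integer $\ell$ such that $\operatorname{dist}(\mathcal T^\ell\nu,\Gamma)\le\theta^{4L}/2$ for every centred law $\nu$ with the covariance of $\Gamma$ and fourth moment at most $K$. This follows from Lyapunov's central limit theorem for triangular arrays, since weak convergence together with convergence of second moments implies convergence in $\operatorname{dist}$.

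The map $\mathcal T$ is $1$-Lipschitz on centred laws. So, for large $\Lambda$, (11) gives $\operatorname{dist}(\nu_j,\Gamma)\le\theta^{4L}$ whenever the $\ell$ heights preceding $j$ are good.

Suppose that the $\ell+L$ heights ending at $h$ are good, and that $\tau_{h+1}\le\Lambda^{-10}$. Step 4 gives (10) at height $h+1$. Inequality (11) gives $0<s_{h+1}\le s_h$, and (9) gives $K_{h+1}\le K$. Finally, by (7) and (8), at height $h+1$ we have
$$\mathbb EW\le s_{h+1}+\mathbb ED(\Lambda s_{h+1})+\mathbb E\big[\widetilde W;\widetilde W>c\Lambda s_{h+1}\big]\le(1+\Lambda^{-3/2}+C\Lambda^{-3})\,s_{h+1}.$$
Thus $h+1$ is good if $\Lambda$ is large enough. Fix such a $\Lambda$.

To start the induction, first take $\delta=0$. (Moment recursions for this case are familiar; see Sly 2011.) Then $D=0$ and $W=|\mu|$, and $(1+\mu)/r$ is the posterior law of the root. Since $\mathbb E|\mu(i)|=2\tau_h\to0$, both $s_h$ and $\|W\|_4$ tend to $0$. Also $s_h>0$, because the leaves are correlated with the root.

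The joint law of sibling patterns has density $1+\theta^2\langle\mu_1,\mu_2\rangle$ with respect to the product law. Hence $|\mathbb E\langle\mu_1,\mu_2\rangle|\le s_h^4$. By (3), $\|\mu-\theta(\mu_1+\mu_2)\|_2\le Cs_h^2$. It follows that $s_{h+1}/s_h\to\sqrt2\,\theta$, and (9) gives $\limsup K_h\le C_0/0.3<K$.

We can therefore choose $h_0$ so that, when $\delta=0$, every height $h\ge h_0$ is good with strict inequalities. At a fixed height, all messages converge uniformly to their values at $\theta$ as $\delta\to0$. So the heights $h_0,\dots,h_0+\ell+L$ remain good for all $\delta$ up to some $\delta_0>0$. The numbers $\tau_h$ do not depend on $\delta$. By induction, every $h\ge h_0$ is good whenever $\delta\le\delta_0$.

*Step 6: Conclusion.* At height $h$ we now have $\mathbb EW^{\alpha_0}\le C\lambda^{h/2}$. Applying (7) $j$ times gives $\mathbb EW^{\lambda^j\alpha_0}\le C^{j+1}\lambda^{h/2}$ at height $h+j$. Hence
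$$\mathbb EU_{h+j}\le\sqrt r\,\alpha_0\lambda^j+C^{j+1}\lambda^{h/2}.$$
Taking $j$ to be a small fixed fraction of the total height proves the lemma. ∎

### 6.2 Lemmas for short branches

Roch and Sly (2017) related statistical distance to a combinatorial distance between trees by running many separated tests. The next lemma uses their strategy in the simpler setting of equal lengths. Its moment bound is of the kind proved by Peres and Roch (2011). We write $\mathrm{KL}$ for Kullback–Leibler divergence and $d_T$ for graph distance in $T$.

**Lemma 6.3.** *Suppose $2\theta^2>1$, and let $T\ne T'$ be trees on the same leaf set. Their interior vertices can be identified so that the number $N\geq 1$ of edges of $T'$ not in $T$ satisfies $\mathrm{KL}(p_T\|p_{T'})\ge cN$.*

*Proof.* From an interior vertex $v$ of $T'$, run independent non-backtracking random walks in the three directions. Let them end at the leaves $x_1,x_2,x_3$. Put $\gamma=1/200$. Call $v$ *bad* if, for some $i\ne j$,
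$$\mathbb P\big(d_T(x_i,x_j)\ne d_{T'}(x_i,x_j)\big)\ge\gamma.$$
Fix such a pair for each bad $v$, and call the random path from $x_i$ to $x_j$ in $T'$ the *test path* of $v$. Let $N_0$ be the number of bad vertices.

*Identifying the vertices.* In any binary tree, a non-backtracking walk from an interior vertex $v$ ends at the leaf $x$ with probability $\omega_v(x)=\frac23\,2^{-d(v,x)}$. For distinct interior vertices, the total variation distance between these laws is $1/3$ if the vertices are adjacent, and at least $1/2$ otherwise.

Suppose $v$ is not bad, and draw an independent fourth leaf $x$ from $\omega_v$ in $T'$. Consider the three distances among $x_1,x_2,x_3$, and the two distances from $x$ to those $x_i$ lying in other directions than $x$. With probability at least $1-5\gamma$, all five agree in the two trees. In that case the distance in $T$ from $x$ to the median of $x_1,x_2,x_3$ equals $d_{T'}(x,v)$.

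Fixing a suitable triple gives an interior vertex $\phi(v)$ of $T$ such that $\omega_{\phi(v)}$ and $\omega_v$ agree pointwise on a set of mass at least $39/40$. By the distances just noted, $\phi$ is injective and preserves adjacency. It also preserves adjacency to leaves, since an adjacent leaf has mass $1/3$. Extend $\phi$ to a bijection of interior vertices. Every edge of $T'$ without a bad endpoint is then an edge of $T$, so $N\le3N_0$.

*Separating the tests.* Root $T'$ at a leaf, and fix $J$ with $2^{-J}\le\gamma/8$. Let $a(v)$ be the ancestor $J$ generations above $v$, or the root if there is none. Let $E_v$ be the set of edges below $a(v)$. The test path of $v$ leaves $E_v$ with probability at most $\gamma/8$.

For distinct bad vertices $v,v'$ with $E_{v'}\subseteq E_v$, the test path of $v$ meets $E_{v'}$ with probability at most $C2^{-d_{T'}(a(v),a(v'))}$. Each vertex equals $a(v)$ for boundedly many $v$. So these probabilities sum to at most $CN_0$ over all such pairs.

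Select each bad vertex independently with a small constant probability $p$. Define the *territory* of a selected $v$ by deleting from $E_v$ every $E_{v'}\subseteq E_v$ with $v'\ne v$ selected. The territories are pairwise disjoint.

By Markov's inequality, the expected number of selected vertices whose test path meets the deleted edges with probability above $\gamma/8$ is at most $Cp^2N_0$. Hence some selection has at least $pN_0/2$ vertices whose test paths leave their territories with probability at most $\gamma/4$.

*The tests.* Take such a vertex $v$, and put $\pi_x=2^{1-d_{T'}(v,x)}$. Its test path has endpoints $(x,y)$ with probability $\pi_x\pi_y$. There is a set $\Pi$ of endpoint pairs, of probability at least $\gamma/4$, whose paths lie in the territory and on which $d_T-d_{T'}$ has a constant nonzero sign.

Identify the states with $\mathbb Z_r$. Write $\sigma_x$ for the state at a vertex $x$, and put $\zeta_x=\exp(2\pi\mathrm i(\sigma_x-\sigma_v)/r)$. Define
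$$Q_v=\operatorname{Re}\sum_{(x,y)\in\Pi}\pi_x\pi_y\,\theta^{-d_{T'}(x,y)}\,\zeta_x\overline{\zeta_y}.$$
This is a function of the leaf pattern. The mean of $\zeta_x\overline{\zeta_y}$ is $\theta^{d_T(x,y)}$ under $p_T$ and $\theta^{d_{T'}(x,y)}$ under $p_{T'}$. So the two means of $Q_v$ differ by at least $(1-\theta)\gamma/4$. Under $p_{T'}$ the $Q_v$ are independent, because they depend on state increments along disjoint sets of edges.

We next bound moments under $p_{T'}$. For complex coefficients $a_x$ on the leaves in one direction from $v$,
$$\sum_xa_x\pi_x\theta^{-d_{T'}(v,x)}\zeta_x=\sum_xa_x\pi_x+\sum_{e=(z,z')}\theta^{-d_{T'}(v,z')}(\zeta_{z'}-\theta\zeta_z)\sum_{x\text{ beyond }e}a_x\pi_x,$$
where edges are directed away from $v$. In breadth-first order, the terms indexed by $e$ are martingale differences.

The leaves beyond an edge at depth $i$ have total mass $2^{1-i}$. By Cauchy–Schwarz, the squared bounds on the differences therefore sum to at most
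$$8\sum_{i\geq 1}(2\theta^2)^{-i}\sum_x\pi_x|a_x|^2.$$
Azuma's inequality bounds the $L^q$ norm of the whole expression by $C\sqrt q\,(\sum_x\pi_x|a_x|^2)^{1/2}$, for $q\ge2$.

The $\zeta$'s in the two directions are independent. Applying this bound in each direction in turn, with Minkowski's inequality, gives $\|Q_v\|_q\le Cq$. Hence $\log\mathbb Ee^{\kappa(Q_v-\mathbb EQ_v)}\le C\kappa^2$ for $|\kappa|\le c$.

Finally, apply $\mathrm{KL}(P\|P')\ge\mathbb E_PF-\log\mathbb E_{P'}e^F$ to $F=\kappa\sum_v\pm Q_v$, with the signs of the mean differences and a small constant $\kappa>0$. This gives $\mathrm{KL}(p_T\|p_{T'})\ge cN_0$. ∎

The last lemma combines a Peierls bound with the swapping argument of van den Berg (1993).

**Lemma 6.4.** *There is $t_0(r)>0$ such that the following holds for $t<t_0$ and $\delta\le c$. If $T$ and $T'$ have the same vertices and leaves, and $N\geq1$ edges of $T'$ are not in $T$, then*
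$$\mathbb E_{p_T}[S_T-S_{T'}]\ge\mathrm{KL}(p_T\|p_{T'})-C\delta N.$$

*Proof.* Fix a pattern, and parameters in $I$ for both trees that agree on common edges. For each common edge, take the total variation distance between the two posterior laws of the states at its ends. Let $R$ be the supremum, over such parameters, of the sum of these distances.

Take maximizing parameters for $T'$. Use them on the common edges of $T$, and use $\theta$ on its other edges. Interpolate linearly to these choices from the constant vector $\theta$. The derivative of a log-likelihood in $\vartheta_e$ is the posterior mean of a bounded function of the states at the ends of $e$. For a common edge, this function is the same in both trees. Thus
$$S_T-S_{T'}\ge\log(p_T/p_{T'})-C\delta(N+R).$$
It remains to show that $\mathbb ER\le CN$.

Condition on the true states $\sigma^0$ at all vertices. Let $\sigma$ and $\sigma'$ be independent samples from the two posteriors given the leaves. Call a vertex *wrong* if either sample differs from $\sigma^0$ there. Leaves are never wrong.

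Let $B$ be the set of endpoints of edges that are not common, so $|B|\le4N$. Let $Y$ be the union of those components of wrong vertices, in the forest $T\cap T'$, that meet $B$. No vertex outside $Y$ that is adjacent to $Y$ in either tree is wrong.

Exchanging $\sigma$ and $\sigma'$ outside $Y$ is an involution that preserves both $Y$ and the probability of the pair. So the total variation distance at a common edge is at most the probability that the edge meets $Y$. Therefore
$$R\le3\sup\mathbb E\big[\,|Y|\mid\sigma^0\big],$$
where the supremum is again over parameters.

On an edge with parameter $\vartheta$, the odds of a specified change against no change are $(1-\vartheta)/(1+(r-1)\vartheta)$. Let $q$ be the largest value of these odds on $I$. For small $\delta$, all their values lie in $[q^2,q]$.

Fix a possible value $Y_0$ of $Y$, of size $j$, and the values of both samples on it. Let $b$ be the number of edges of $T$ that meet $Y_0$ and carry a change in $\sigma^0$. The corresponding number for $T'$ is at most $b+N$.

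Let $A\subseteq Y_0$ be the set where $\sigma\ne\sigma^0$. At least $|A|$ edges of $T$ leave $A$, and all but at most $b$ of them carry a change in $\sigma$. So the weight of $\sigma$ is at most $q^{|A|-3b}$ times its weight after resetting it to $\sigma^0$ on $Y_0$.

The same argument applies to $\sigma'$, with a set $A'$ satisfying $|A|+|A'|\ge j$. Resetting is injective once the values on $Y_0$ are fixed, and there are at most $r^{2j}$ choices of these values. Hence
$$\mathbb P(Y=Y_0\mid\sigma^0)\le\min\{1,(r^2q)^jq^{-6b-3N}\}\le(r^2q)^{j/6}q^{-b-N/2},$$
uniformly in the parameters.

True changes occur independently, each with probability at most $(r-1)q$. So $\mathbb Eq^{-b}\le r^{3j}$. There are at most $2^{4N+3j}$ possible sets $Y_0$ of size $j$, since each is determined by testing the vertices of $B$ and then the neighbours of the vertices found. Thus
$$\mathbb E\sup\mathbb P(|Y|=j\mid\sigma^0)\le(16q^{-1/2})^N\big(8r^3(r^2q)^{1/6}\big)^j\le C^N2^{-j},$$
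provided $t$, and hence $q$, is small enough in terms of $r$. Splitting the sum over $j$ at a large multiple of $N$ gives $\mathbb ER\le CN$. ∎

### 6.3 Proof of Theorem 1

*Parts (i) and (ii):* In part (ii), constants may also depend on $f$ and $g$. Let $T$ have the tree $G$ of Section 4.2 as a pendant subtree. Obtain $T'$ by exchanging $y$ with the copy of $B_h$ at $v_a$. The distance from $x$ to $y$ is $b+1$ in $T$ and $a+1$ in $T'$, so $T'\ne T$.

Let $Z_i,m_i$ refer to the copies of $B_h$, and let $U^{(i)}$ be their values of $U_h$. Let $Z_*,m_*$ refer to the rooted subtree outside $G$. On either tree, the probability of a pattern is $r^{-2}Z_*\prod_iZ_i$ times an expectation over the states on the path $v_1,\dots,v_{2b}$.

In this expectation, copy $i$ contributes a factor $1+\vartheta_em_i(\cdot)\ge1/4$. Deleting that factor changes the logarithm by at most $C|m_i|$. After all these deletions, $m_*$ reaches the attachment vertex of $y$ through more than $b$ edges. Deleting it then changes the logarithm by at most $C\theta_+^b$.

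What remains is $1+\varrho\,(r\mathbf 1\{u_x=u_y\}-1)$, where $\varrho$ is the product of the parameters between $x$ and $y$. For a path of $j$ edges, the maximum of its logarithm is
$$\varphi_j=\begin{cases}\log(1+(r-1)\theta_+^j)&\text{if }u_x=u_y,\\ \log(1-\theta_-^j)&\text{otherwise.}\end{cases}$$

At a maximizer for the whole tree, each copy fits some field, so $|m_i|\le U^{(i)}$. This gives an upper bound on the score. For a lower bound, maximize $Z_*$ and each $Z_i$ separately, which again gives $|m_i|\le U^{(i)}$, and choose $\varrho$ optimally. The term $\log(r^{-2}\max Z_*\prod_i\max Z_i)$ is common to both trees, and $|\varphi_{b+1}|\le C\theta_+^b$. Hence
$$S_{T'}-S_T\ge\varphi_{a+1}-C\Big(\theta_+^b+\sum_iU^{(i)}\Big).$$
Under $p_T$, the leaves $x$ and $y$ agree with probability at least $1/r$. With $\Phi$ as in (2), we obtain
$$\mathbb E[S_{T'}-S_T]\ge\Phi(a+1)-C\big(\theta_+^b+b\,\mathbb EU_h\big). \tag{18}$$

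Put $\varepsilon=1-\theta_-/\theta_+\ge1-e^{-w}$. Let $a\ge1$ be the least integer with $A:=\theta_+^{a+1}\le\varepsilon/(2r)$. Then $A\ge\theta_+^2\varepsilon/(2r)$ and $\theta_-^{a+1}\le(1-\varepsilon)A$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\Phi(a+1)\ge\frac{r-1}{r}\,(\varepsilon A-rA^2)\ge\frac{\varepsilon A}{4}\ge c\varepsilon^2.$$

Choose $b>a$ so that $C\theta_+^b$ in (18) is at most a third of this bound. Then use Lemma 6.2 or Lemma 6.1 to choose $h$ so that the same holds for $Cb\,\mathbb EU_h$. The right side of (18) is now positive. By the law of large numbers, $T'$ outscores $T$ with probability tending to $1$.

In part (i), Lemma 6.2 allows both $b$ and $h$ to be $O(\log(1/w))$. So $G$ has $2+(2b-1)2^h\le w^{-C}$ leaves. Finally, a uniformly random binary tree on $n$ leaves contains any fixed rooted shape as a pendant subtree with probability tending to $1$ (Aldous 1991).

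*Part (iii):* Let $T\ne T'$. Repeatedly replace a cherry common to both trees by a single leaf. The process stops with at least four leaves and no common cherry.

A cherry of the reduced $T$ gives two pendant subtrees, common to $T$ and $T'$, whose roots are at distance $2$ in $T$ and further apart in $T'$. Each has a leaf within distance $\log_2n$ of its root. So there are leaves $x,y$ with
$$d_T(x,y)\le2\log_2n+2,\qquad d_{T'}(x,y)>d_T(x,y).$$
Their probabilities of agreement under $p_T$ and $p_{T'}$ differ by at least $\frac12(1-\theta)\theta^{2\log_2n+2}$. Pinsker's inequality gives $\mathrm{KL}(p_T\|p_{T'})\ge n^{-C}$.

For small $w$, moving the branch lengths within $[f,g]$ changes every log-probability by at most $Cnw$. So each score is within $Cnw$ of the log-probability at constant parameter $\theta$. Likewise, the law of each site is within total variation distance $Cnw$ of $p_T$. Since $|\log(p_T/p_{T'})|\le Cn$, every site satisfies
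$$\mathbb E[S_T-S_{T'}]\ge n^{-C}-Cn^2w.$$
This is positive if $w\le n^{-C'}$ and $C'$ is large. Hoeffding's inequality and a union bound over the finitely many $T'$ give consistency.

*Part (iv):* Take $t_0$ from Lemma 6.4, reduced if necessary so that $2\theta^2>1$ for $t<t_0$. For every $T'\ne T$, Lemmas 6.3 and 6.4 give
$$\mathbb E_{p_T}[S_T-S_{T'}]\ge(c-C\delta)N,$$
with constants that do not depend on the trees or on $n$. This is positive for all $w$ up to some $w_1(r,t)>0$. The law of large numbers completes the proof. ∎
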